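# Generic Limit Cycles of ADMM for ℓ₀ Pruning of Strongly Convex Losses and No-Overlap Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) is a standard tool for pruning neural networks. For the ℓ₀ penalty, its global convergence theory requires a large or growing coupling parameter β. We describe its behavior for every fixed β > 0. For any smooth strongly convex loss, with exact steps or sufficiently short gradient steps, and for all ℓ₀ weights outside a set of Hausdorff dimension zero, every trajectory converges geometrically to one of finitely many cycles. Similar almost-everywhere results hold for layerwise pruning with support constraints and for quantization. They follow from a general result on nonlinear piecewise contractions in any finite dimension.

Cycling can be useful. For condition number κ, a suitably tuned ℓ₀+ℓ₁ ADMM approximates the ℓ₀-penalized optimum within a factor 4+2√κ in time average. Every tuning that always converges loses a factor of order κ in the worst case. For a no-overlap ReLU network with Gaussian input, a generic true filter and small β, we compute the period and sparsity of the cycle and show that the multiplier reduces sparsity. For the transformed-ℓ₁ penalty, periodicity fails on an open set of one-dimensional problems.

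**Keywords:** sparsification, ADMM, non-convex optimization, piecewise contractions

## 1 Introduction

Trained neural networks can often be compressed by setting most of their weights to zero. A common approach keeps two copies of the weights, one to fit the data and one to be thresholded, and ties them together by a quadratic term of strength β and a Lagrange multiplier. This is ADMM. It has been used for pruning (Zhang et al., 2018 [3]), quantization (Leng et al., 2018 [4]) and layerwise compression of language models (Meng et al., 2024 [5]).

Dinh and Xin (2018) [1] objected that the theory of ADMM does not cover the way it is used on networks. They also argued, with experimental support, that the multiplier works against sparsity. They removed it, and analyzed the resulting Relaxed Variable Splitting Method (RVSM) on a no-overlap network with small β. This leaves open what ADMM itself does when β is small. In that regime it may have no fixed point, so the answer cannot be an ordinary convergence theorem.

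Our contribution: we show that the typical limit is a cycle, and we estimate its quality.

- For every smooth strongly convex loss and every β > 0, ℓ₀-ADMM converges from all starting points to finitely many cycles, unless the ℓ₀ weight lies in a set of Hausdorff dimension zero (Theorem 1). Support constraints with quadratic losses, and quantization, behave in the same way for almost all parameters (Theorem 2).
- For these losses, the time average of the objective has a global approximation guarantee. With a suitable small β, its dependence on the condition number is better than that of any tuning that always converges (Theorem 3).
- On the network of [1], with a generic true filter and small β, no weight is ever pruned permanently. Each returns at regular intervals, which we compute. RVSM with the same parameters is sparser (Theorem 4).

The main tool, Lemma 2, says that piecewise contractions are asymptotically periodic for almost all parameters under a single non-concentration condition. The branches need not be affine, smooth or invertible.

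Section 2 reviews earlier work and Section 3 fixes the setting. The results are stated in Section 4 and proved in Section 5. Section 6 gives two examples that mark their limits.

## 2 Related Work

Li and Pong [7] and Wang, Yin and Zeng [8] proved convergence of non-convex ADMM for large β. Themelis and Patrinos [9] obtained tight parameter ranges. For a convex loss with $L$-Lipschitz gradient, their condition is $\beta>L$. Recent results on weakly convex penalties also take β of order at least $L$ [10], and the guarantees for language model pruning let β tend to infinity [5, 6].

Outside these regimes, Bauschke and Noll [11] proved local convergence of the equivalent Douglas–Rachford method for unions of convex sets. Bauschke, Dao and Lindstrom [12] characterized its cycles for a hyperplane and two points. We know of no earlier global description of ℓ₀-ADMM for general strongly convex losses and arbitrary fixed β. Our energy identities are the standard ones from the convex theory [13, 14].

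Piecewise contractions have their own literature. In one dimension, periodicity for almost all parameters was proved by Nogueira, Pires and Rosales [17], and the exceptional set for contracted rotations has dimension zero [16]. Bruin and Deane [18] treated a class of planar affine maps. Jain and Liverani [19] proved topological genericity in higher dimensions.

The closest work to Lemma 2 is that of Gaivão and Pires [20]. They give criteria for locally bi-Lipschitz families, which require a certain entropy to vanish, and deduce periodicity for affine branches on generic polyhedral partitions. Entropy is a real obstacle, since it can be positive even for a planar piecewise affine contraction [21]. Lemma 2 needs no entropy assumption. Its proof combines the counting of words with several continuations, which goes back to Morse and Hedlund [22], with an average over the parameter.

For cardinality constraints, Axiotis and Sviridenko [24] match the best $s$-sparse loss using $O(\kappa s)$ nonzeros. Lin, Mirrokni and Woodruff [25] show that the exponent of κ is optimal under a small-set expansion hypothesis. Theorem 3 concerns ADMM itself and does not improve that bound. Its part (iii) uses the hard thresholding inequality of Liu and Barber [23].

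## 3 Preliminaries

### 3.1 The Losses

Let $\mathcal F(\mu,L)$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. One example is the layerwise pruning loss

$$f(w)=\tfrac12(w-w^*)^T(H+\epsilon I)(w-w^*).\tag{1}$$

Here $w^*$ is the trained weight, $H\succeq0$ is the Gram matrix of the inputs to the layer, and $\epsilon>0$ is a damping parameter.

We also consider the no-overlap network $\frac1k\sum_{j=1}^k\sigma(w\cdot X_j)$, where σ is the ReLU and the patches $X_j$ are independent standard Gaussian vectors in $\mathbb R^d$. Let $f$ be its mean squared error against a true filter $w^*$ with $\|w^*\|=1$. Write θ for the angle between $w$ and $w^*$, and put $K=1+(k-1)/\pi\le k$. The formulas of Brutzkus and Globerson [2] give

$$\begin{aligned}kf(w)&=\tfrac K2(\|w\|^2+1)-2\,\mathbb E[\sigma(w\cdot X_1)\sigma(w^*\cdot X_1)]-\tfrac{k-1}{\pi}\|w\|\\&=\tfrac12\|w-w^*\|^2+\tfrac{k-1}{2\pi}(\|w\|-1)^2-\tfrac{\|w\|}{\pi}(\sin\theta-\theta\cos\theta),\end{aligned}\tag{2}$$

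and, for $w\ne0$,

$$k\nabla f(w)=\Big(K-\frac{k-1+\sin\theta}{\pi\|w\|}\Big)w-\Big(1-\frac\theta\pi\Big)w^*.\tag{3}$$

This loss is not convex.

### 3.2 The Alternating Direction Method of Multipliers

We seek to minimize $f+P$, where $P$ is a penalty or the indicator function of a constraint.

> **Algorithm 1 (ADMM).** Choose $w^0,x^0$. For $t=0,1,2,\dots$:
>
> 1. Pick $u^t\in\arg\min_u P(u)+\frac\beta2\|u-x^t\|^2$, and set $z^t=x^t-u^t$.
> 2. Update $w$ by the exact step (E) or the gradient step (G), using the same type throughout:
>    - (E) $w^{t+1}=\arg\min_w f(w)+\frac\beta2\|w-u^t+z^t\|^2$;
>    - (G) $w^{t+1}=w^t-\eta\nabla f(w^t)-\eta\beta(w^t-u^t+z^t)$.
> 3. Set $x^{t+1}=w^{t+1}+z^t$.

Thus $z^{t+1}=z^t+w^{t+1}-u^{t+1}$, and $\beta z^t$ is the usual multiplier. **Whenever (G) is used with $f\in\mathcal F(\mu,L)$, we assume $0<\eta<1/(\beta+L)$.**

We drop the time index and mark the next iterate by $+$. Both steps then take the form

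$$\nabla f(\hat w)+\alpha(w^+-w)+\beta(D+z)=0,\qquad D:=w^+-u=x^+-x.\tag{4}$$

For (E), $\hat w=w^+$ and $\alpha=0$, and the *state* is $y=x$. For (G), $\hat w=w$ and $\alpha=1/\eta-\beta>L$, and the state is $y=(w,x)$. In both cases we use the norm $\|y\|_*^2=\alpha\|w\|^2+\beta\|x\|^2$.

Our main penalty is

$$P(u)=\lambda\|u\|_0+\rho\|u\|_1,\qquad\lambda>0,\quad\rho\ge0.\tag{5}$$

Put $\tau=\sqrt{2\lambda/\beta}$. Step 1 gives $u_i=0$ if $|x_i|<\tau+\rho/\beta$, and $u_i=x_i-(\rho/\beta)\operatorname{sgn}x_i$ if $|x_i|>\tau+\rho/\beta$. Either value is allowed at equality. The case $\rho=0$ is hard thresholding.

A *cycle* is a periodic trajectory, and fixed points count as cycles. We call ADMM *asymptotically periodic* if there are finitely many cycles such that every trajectory, from any start and with any tie-breaking, converges geometrically to one of them.

### 3.3 Comparison with RVSM

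RVSM [1] has no multiplier. It obtains $u^t$ by thresholding $w^t$ itself, and sets

$$w^{t+1}=w^t-\eta\nabla f(w^t)-\eta\beta(w^t-u^t).$$

In ADMM, the part removed by thresholding is stored in $z^t$ and added back at the next step. A small weight can therefore accumulate until it crosses the threshold.

## 4 Main Results

A *branch* is the map $y\mapsto y^+$ obtained by running Algorithm 1 with a closed proper convex function in place of $P$. For example, once the support $S$ of $u$ is chosen, an iteration with penalty (5) is the branch for $\rho\|\cdot\|_1$ restricted to vectors supported in $S$.

**Lemma 1** (Contraction of branches). *Let $f\in\mathcal F(\mu,L)$ and $\beta>0$. There is $q\in(0,1)$ such that every branch is $q$-Lipschitz in $\|\cdot\|_*$.*

**Theorem 1.** *Fix $f\in\mathcal F(\mu,L)$, $\beta>0$, $\rho\ge0$, and either step (E) or step (G). There is a relatively closed set $E\subset(0,\infty)$ of Hausdorff dimension zero such that ADMM with penalty (5) is asymptotically periodic for every $\lambda\notin E$. For these λ, the support of $u^t$ is eventually periodic.*

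Here is the idea of the proof. By Lemma 1, the last $n$ supports locate the state up to an error $O(q^n)$. They therefore determine the next support, unless a coordinate is that close to the threshold. For a given history of supports, this happens only for an exponentially small set of thresholds.

A union bound over all $2^{dn}$ histories is too weak. Instead, we place the histories that actually occur in one of countably many fixed lists, whose growth rate is only slightly larger than theirs. For a typical threshold, an exponentially small fraction of that list is ambiguous. But the number of histories can grow only through ambiguous ones. These facts force the growth rate to be zero and the ambiguous histories to disappear.

The argument also applies to constraints. In the next statement, "almost every" means outside a relatively closed set of Lebesgue measure zero.

**Theorem 2.** *ADMM is asymptotically periodic in each of the following cases.*

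*(i) (Layerwise pruning.) The loss is (1), with any $H\succeq0$, and the step is (E). The constraint is that $u$ be supported in some member of a family $\mathcal S$ of subsets of $\{1,\dots,d\}$. The numbers $\|w^*_S\|$, $S\in\mathcal S$, are distinct. The conclusion holds for almost every $(\epsilon,\beta)\in(0,\infty)^2$. For a cardinality constraint, or one on each of several disjoint blocks (N:M sparsity), it suffices that the $|w_i^*|$ be distinct.*

*(ii) (Quantization.) The loss is $f(w)+\langle b,w\rangle$ with $f\in\mathcal F(\mu,L)$, and $u$ is constrained to a finite set. For any $\beta>0$ and either step, the conclusion holds for almost every $b\in\mathbb R^d$.*

*(iii) (Piecewise convex penalties.) The loss is in $\mathcal F(\mu,L)$, and $P=\min_a(P_a+c_a)$ for finitely many closed proper convex functions $P_a$. For any $\beta>0$ and either step, the conclusion holds for almost every vector of constants $(c_a)$.*

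We next ask how good the iterates are. Write $\operatorname{Av}\phi^t=\limsup_{T\to\infty}\frac1T\sum_{t<T}\phi^t$. On a cycle this is the mean over one period. The following result has no exceptional parameters.

**Theorem 3.** *Let $f\in\mathcal F(\mu,L)$ be nonnegative, let $\lambda_0>0$, and put*

$$\Phi=f+\lambda_0\|\cdot\|_0,\qquad A=1+2L/\beta,\qquad B=2+\beta/\mu.$$

*Every ADMM trajectory, with either step, satisfies the following.*

*(i) With $\lambda=\lambda_0/B$ and $\rho=0$ in (5), $\operatorname{Av}\Phi(u^t)\le\max(A,B^2)\min\Phi$. At $\beta=\mu\kappa^{1/3}$ the factor is at most $9\kappa^{2/3}$.*

*(ii) With $\lambda=\lambda_0/(4B)$ and $\rho=\beta\tau$ in (5), $\operatorname{Av}\Phi(u^t)\le\max(A,2B)\min\Phi$. At $\beta=\sqrt{\mu L}$ the factor is $4+2\sqrt\kappa$.*

*(iii) With the constraint $\|u\|_0\le s$, where $1\le s\le d$, we have $\operatorname{Av}f(u^t)\le Af(v)$ whenever $\|v\|_0\le s/B^2$.*

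*In the other direction, let $\kappa\ge21$ and fix any $\beta,\lambda>0$ and $\rho\ge0$ in (5).*

*(iv) If $\beta<L$, there is a nonnegative quadratic in $\mathcal F(\mu,L)$ for which ADMM has no fixed point. If $\beta\ge L$, there is one, in dimension $\lfloor\kappa/21\rfloor+1$, for which ADMM has a fixed point with $\Phi(u)\ge\lfloor\kappa/21\rfloor\min\Phi$.*

Thus, for large κ, the worst-case guarantees in (i) and (ii) can be attained within the family (5) only by giving up guaranteed convergence.

Finally, we return to the network.

**Theorem 4.** *Let $f$ be the network loss (2). Fix $0<\eta\le1/2$ and $w^0\ne0$ with $\theta(w^0,w^*)<\pi$. Run ADMM with step (G), $P=\lambda\|\cdot\|_0$ and $x^0=w^0$.*

*(i) There is $c>0$, depending on $k,\eta,w^0,w^*$, with the following property. For each $\beta\in(0,1/2)$, the trajectory converges geometrically to a cycle for all $\lambda\in(0,c/\beta)$ outside a set of Hausdorff dimension zero.*

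*(ii) Fix $\tau>0$. Suppose that every $w_i^*$ is nonzero and no $\tau/|w_i^*|$ is an integer. Put $N_i=\lceil\tau/|w_i^*|\rceil$. For all sufficiently small β, with $\lambda=\beta\tau^2/2$, the entry $u_i^t$ is eventually nonzero exactly once every $N_i$ steps. The trajectory converges to a cycle of minimal period $\operatorname{lcm}(N_1,\dots,N_d)$, and*

$$\operatorname{Av}\|u^t\|_0=\sum_i\frac1{N_i},\qquad\operatorname{Av}\|u^t-w^*\|^2=\sum_i(N_i-1)(w_i^*)^2+O(\beta).$$

*RVSM with the same parameters and start satisfies, for all large $t$,*

$$\|u^t\|_0=\#\{i:N_i=1\},\qquad\|u^t-w^*\|^2=\sum_{i:N_i>1}(w_i^*)^2+O(\beta).$$

If any true weight lies below the threshold, RVSM is therefore strictly sparser, and its weight error is no larger up to $O(\beta)$. This proves the claim of [1] about the multiplier in their model, at equal parameters and small β. Taking the $N_i$ to be distinct primes shows that periods can grow faster than exponentially in $d$.

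## 5 Proof of Main Results

We need three more lemmas. The first concerns the following general setting.

Let $Y$ be a finite-dimensional normed space, Ξ a compact metric space of parameters, and $\mathcal A$ a finite alphabet. Fix $q\in(0,1)$. For each $a\in\mathcal A$ and $\xi\in\Xi$ we are given:

- a $q$-Lipschitz map $F_a^\xi:Y\to Y$, with $(\xi,y)\mapsto F_a^\xi(y)$ continuous;
- a *cell* $\Omega_a^\xi\subset Y$, with $\{(\xi,y):y\in\Omega_a^\xi\}$ closed.

For each ξ the cells cover $Y$. A ξ-*orbit* is a sequence with $y^t\in\Omega^\xi_{a_t}$ and $y^{t+1}=F^\xi_{a_t}(y^t)$. The *tie set* $T^\xi$ consists of the points that lie in at least two cells. For any sequence $\omega=(\omega_1,\omega_2,\dots)$ of letters, define

$$p_\omega(\xi)=\lim_{n\to\infty}F^\xi_{\omega_1}\circ\dots\circ F^\xi_{\omega_n}(y).$$

The limit does not depend on $y$. It is uniform in ξ, so $p_\omega$ is continuous.

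**Lemma 2** (Generic periodicity). *There is a closed set $E\subset\Xi$ with the following properties.*

*(a) If $\xi\notin E$, every ξ-orbit has eventually periodic letters and converges at rate $O(q^t)$ to one of finitely many periodic ξ-orbits.*

*(b) We have $m(E)=0$ for every finite Borel measure $m$ on Ξ that satisfies, for some $C,c>0$,*

$$m\{\xi:\operatorname{dist}(p_\omega(\xi),T^\xi)\le\delta\}\le C\delta^c\quad\text{for all }\omega\text{ and all }\delta\in(0,1).\tag{6}$$

**Lemma 3** (Averaged descent). *Let $f,A,B$ be as in Theorem 3. For every ADMM trajectory, every $v\in\mathbb R^d$ and every $T\ge1$,*

$$\frac1T\sum_{t<T}\Big[\frac{f(u^t)}A+\frac\beta{2B}\|u^t-v\|^2+\beta\langle z^t,u^t-v\rangle\Big]\le f(v)+\frac{V^0}T,$$

*where $V^t=\frac\alpha2\|w^t-v\|^2+\frac\beta2\|x^t-v\|^2$.*

**Lemma 4** (Localization). *The network loss agrees on a closed ball $U$ about $w^*$ with some $\tilde f\in\mathcal F(\frac1{2k},\frac32)$. For $\eta,w^0$ as in Theorem 4, there is $\delta_0>0$ with the following property. Every sequence*

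$$w^{t+1}=w^t-\eta\nabla f(w^t)-\eta e^t,\qquad\|e^t\|\le\delta\le\delta_0,$$

*avoids the origin, eventually stays in $U$, and satisfies $\limsup_t\|w^t-w^*\|\le2k\delta$.*

### 5.1 Proof of Lemma 1

Apply the same branch to two states, and let Δ denote differences. Put

$$p=\Delta\hat w,\qquad r=\Delta w^+-\Delta\hat w,\qquad G=\Delta\nabla f(\hat w).$$

For step (E) we have $r=0$. For both steps, (4) gives $G+\alpha r+\beta(\Delta D+\Delta z)=0$. Take the inner product with $2\Delta w^+=2(p+r)=2(\Delta D+\Delta u)$. Using $\Delta x=\Delta u+\Delta z$, we obtain

$$\|\Delta y\|_*^2-\|\Delta y^+\|_*^2=2\langle G,p+r\rangle+\alpha\|r\|^2+\beta\|\Delta D\|^2+2\beta\langle\Delta z,\Delta u\rangle.$$

The last term is nonnegative, because $\beta z$ is a subgradient at $u$ of the convex function defining the branch. Strong convexity and cocoercivity give $2\langle G,p\rangle\ge\mu\|p\|^2+\|G\|^2/L$. Also $2\langle G,r\rangle\ge-\|G\|^2/L-L\|r\|^2$. Since either $r=0$ or $\alpha>L$, there is $c_1>0$ with

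$$\|\Delta y\|_*^2-\|\Delta y^+\|_*^2\ge c_1\big(\|p\|^2+\|r\|^2+\|\Delta D\|^2\big).$$

On the other hand,

$$\Delta u=p+r-\Delta D,\qquad\Delta z=-\Delta D-(G+\alpha r)/\beta,\qquad\|G\|\le L\|p\|,$$

and $\Delta w=p$ for step (G). Hence $\|\Delta y\|_*^2\le c_2(\|p\|^2+\|r\|^2+\|\Delta D\|^2)$ for some $c_2>c_1$. Both constants are independent of the branch. Take $q^2=1-c_1/c_2$. ∎

### 5.2 Proof of Lemma 2

Let $\mathcal B$ be a closed ball about the origin with radius greater than $\max_{a,\xi}\|F_a^\xi(0)\|/(1-q)$, and let $R$ be its diameter. Every $F_a^\xi$ maps $\mathcal B$ into itself. Every orbit enters $\mathcal B$, and every $p_\omega(\xi)$ lies in it.

Let $W_n(\xi)$ be the set of words $(a_0,\dots,a_{n-1})$ produced by ξ-orbits starting in $\mathcal B$. Any $n$ consecutive letters of such an orbit form a word of $W_n(\xi)$.

**Step 1: critical words.** For each word $\mathbf a=(a_0,\dots,a_{n-1})\in\mathcal A^n$, fix a sequence $\omega(\mathbf a)$ beginning with $a_{n-1},\dots,a_0$. If an orbit starts in $\mathcal B$ with the letters $\mathbf a$, then

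$$\|y^n-p_{\omega(\mathbf a)}(\xi)\|\le Rq^n,$$

because both points lie in $F^\xi_{a_{n-1}}\circ\dots\circ F^\xi_{a_0}(\mathcal B)$. Call $\mathbf a$ *critical at* ξ if

$$\operatorname{dist}(p_{\omega(\mathbf a)}(\xi),T^\xi)\le Rq^n.$$

Suppose $\mathbf a$ is not critical. Then the cells cut the closed ball of radius $Rq^n$ about $p_{\omega(\mathbf a)}(\xi)$ into finitely many disjoint closed sets. The ball is connected, so it meets only one cell. Thus $\mathbf a$ determines the next letter. It follows that

$$|W_{n+1}(\xi)|\le|W_n(\xi)|+|\mathcal A|\cdot\#\{\mathbf a\in W_n(\xi):\mathbf a\text{ is critical at }\xi\}.\tag{7}$$

Define $E$ as the set of ξ for which $W_n(\xi)$ contains a critical word for every $n\ge1$. For a fixed word $\mathbf a$, the sets $\{\xi:\mathbf a\in W_n(\xi)\}$ and $\{\xi:\mathbf a\text{ is critical at }\xi\}$ are closed. This follows from continuity, the closedness of the cells and the compactness of closed balls. Hence $E$ is closed.

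**Step 2: proof of (a).** Let $\xi\notin E$, and choose $n$ such that $W_n(\xi)$ has no critical word. Along an orbit in $\mathcal B$, each window of $n$ letters determines the next window. The windows therefore evolve under a single self-map of the finite set $W_n(\xi)$. So the letters eventually follow one of finitely many periodic patterns.

The composition of the maps over one period is a contraction. Its fixed point generates a periodic sequence, which the orbit approaches at rate $O(q^t)$. This sequence is itself a ξ-orbit, since the cells are closed.

**Step 3: an estimate for countably many lists.** Assume (6) and put $\chi=c\log(1/q)>0$. Fix an integer $\ell\ge1$ and a nonempty set $W\subset\mathcal A^\ell$, and put $r_W=\ell^{-1}\log|W|$. Let $\mathcal L_n(W)$ be the list of words of length $n$ that are prefixes of concatenations of members of $W$. This list does not depend on ξ, and

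$$|\mathcal L_n(W)|\le|W|^{\lceil n/\ell\rceil}\le|W|e^{r_Wn}.$$

Let $N_n^W(\xi)$ be the number of its words that are critical at ξ. By (6), for large $n$,

$$\int N_n^W\,dm\le CR^c|W|\,e^{(r_W-\chi)n}.$$

Markov's inequality and the Borel–Cantelli lemma show that $m$-almost every ξ satisfies

$$N_n^W(\xi)\le e^{(r_W-\chi/2)n}\quad\text{for all sufficiently large }n.\tag{8}$$

There are only countably many pairs $(\ell,W)$. Hence almost every ξ satisfies (8) for all of them.

**Step 4: choosing the list.** Fix such a ξ, and let $h=\liminf_n n^{-1}\log|W_n(\xi)|$. Choose ℓ so that $W=W_\ell(\xi)$ satisfies

$$r_W-\chi/2<h.\tag{9}$$

Cutting an orbit into blocks of length ℓ shows that $W_n(\xi)\subset\mathcal L_n(W)$ for all $n$. Summing (7) and using (8) gives

$$h\le\max(0,\,r_W-\chi/2).$$

This is compatible with (9) only if $r_W-\chi/2<0$. Then (8) says that the integer $N_n^W(\xi)$ is less than 1 for large $n$. So $W_n(\xi)$ has no critical word, and $\xi\notin E$. This proves (b). ∎

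### 5.3 Proof of Lemma 3

Strong convexity at $\hat w$, together with smoothness in the case of step (G), gives

$$\langle\nabla f(\hat w),w^+-v\rangle\ge f(w^+)-f(v)+\tfrac\mu2\|\hat w-v\|^2-\tfrac\alpha2\|w^+-w\|^2.$$

Since $w^+=D+u$ and $x=u+z$,

$$\langle D+z,w^+-v\rangle=\tfrac12\big(\|x^+-v\|^2-\|x-v\|^2+\|D\|^2\big)+\langle z,u-v\rangle.$$

Taking the inner product of (4) with $w^+-v$ therefore yields

$$f(w^+)+\tfrac\mu2\|\hat w-v\|^2+\tfrac\beta2\|D\|^2+\beta\langle z,u-v\rangle\le f(v)+V-V^+.$$

Sum over $t<T$. For step (G), replacing $\hat w$ by $w^+$ increases the sum by at most $\frac\mu2\|w^T-v\|^2\le V^T$. For step (E) it changes nothing. After this replacement, the sum of the left sides is at most $Tf(v)+V^0$.

It remains to pass from $w^+$ to $u=w^+-D$. Since $f\ge0$, we have $\|\nabla f\|^2\le2Lf$. Smoothness and the Cauchy–Schwarz inequality give

$$f(u)\le\Big(\sqrt{f(w^+)}+\sqrt{L/2}\,\|D\|\Big)^2\le A\Big(f(w^+)+\tfrac\beta4\|D\|^2\Big).$$

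Since $B/\beta=1/\mu+2/\beta$, the same inequality gives

$$\tfrac\beta{2B}\|u-v\|^2\le\tfrac\mu2\|w^+-v\|^2+\tfrac\beta4\|D\|^2.$$

Substituting these two bounds proves the lemma. ∎

### 5.4 Proof of Lemma 4

Let $w_\perp$ be the component of $w$ orthogonal to $w^*$. Near $w^*$, the function $\sin\theta-\theta\cos\theta$ is $\|w_\perp\|^3$ times a smooth function. By (2), $f$ is $C^2$ there, and

$$\nabla^2f(w^*)=\tfrac1k\big(I+\tfrac{k-1}\pi w^*w^{*T}\big)$$

has its eigenvalues in $[1/k,1]$.

Let $Q$ be the Taylor quadratic of $f$ at $w^*$. Let φ be a smooth cutoff that equals 1 on the unit ball and vanishes outside the ball of radius 2. Set

$$\tilde f=Q+\phi\big((w-w^*)/r\big)(f-Q).$$

As $r\to0$, its Hessian tends uniformly to that of $Q$. Fix $r<1/2$ so small that $\tilde f\in\mathcal F(\frac1{2k},\frac32)$, and let $U$ be the ball of radius $r$ about $w^*$.

Consider first plain gradient descent, following [2]. By (3), $w^{t+1}$ is a positive combination of $w^t$ and $w^*$. So it is nonzero, and the angle θ does not increase. The first line of (2) shows that $f-\frac12\|\cdot\|^2$ is concave. Hence

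$$f(w^{t+1})\le f(w^t)-\tfrac\eta2\|\nabla f(w^t)\|^2,$$

and $\nabla f(w^t)\to0$. The component of $k\nabla f$ orthogonal to $w$ has length $(1-\theta/\pi)\sin\theta$, so $\theta\to0$. The component along $w$ is then $K(\|w^t\|-1)+o(1)$. Thus $w^t\to w^*$.

Choose a time $t_0$ at which this sequence is within $r/2$ of $w^*$. The gradient is continuous away from the origin. For small $\delta_0$, every perturbed sequence therefore avoids the origin up to time $t_0$ and has $w^{t_0}\in U$. Inside $U$,

$$\|w^{t+1}-w^*\|\le\big(1-\tfrac\eta{2k}\big)\|w^t-w^*\|+\eta\delta.$$

Requiring also $2k\delta_0\le r$ gives the remaining claims. ∎

### 5.5 Proof of Theorem 1

Use τ as the parameter, in $\Xi=[2^j,2^{j+1}]$ for an integer $j$. The letters are the supports $S\subset\{1,\dots,d\}$. The cell of $S$ is defined by

$$|x_i|\ge\tau+\rho/\beta\ \text{ for }i\in S,\qquad|x_i|\le\tau+\rho/\beta\ \text{ for }i\notin S.$$

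The branches are contractions by Lemma 1. They do not depend on τ, so neither does $p_\omega$.

At a tie, some $|x_i|$ equals $\tau+\rho/\beta$. Hence, for each ω, the set of τ with $\operatorname{dist}(p_\omega,T^\tau)\le\delta$ is covered by $d$ intervals of length $2\delta/\sqrt\beta$.

Let $E_j$ be the compact set given by Lemma 2, and suppose it has positive Hausdorff dimension. By Frostman's lemma, it carries a probability measure $m$ with $m(I)\le C|I|^c$ for all intervals $I$ and some $C,c>0$. This measure satisfies (6), so $m(E_j)=0$, a contradiction.

The union of the $E_j$ is thus relatively closed and has dimension zero. The same holds for its image under $\tau\mapsto\beta\tau^2/2$. Outside this image, Lemma 2(a) applies. On each branch, $u$, $z$ and $w^+$ are Lipschitz functions of the state, so they converge along with it. ∎

### 5.6 Proof of Theorem 2

In each case, cover the parameter domain by a locally finite family of compact cubes Ξ. It suffices to show that the set $E$ of Lemma 2 is null in each cube.

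**(i)** The letters are the sets $S\in\mathcal S$, and the cell of $S$ consists of the points where $\|x_S\|$ is maximal. The tie set is contained in the zero set of the polynomial

$$\Pi(x)=\prod_{S\ne S'}\Big(\sum_{i\in S}x_i^2-\sum_{i\in S'}x_i^2\Big).$$

For cardinality constraints, take only the maximal supports as letters and use $\Pi(x)=\prod_{i<j}(x_i^2-x_j^2)$ instead. In both cases $\Pi(w^*)\ne0$.

Let $J_S$ change the signs of the coordinates outside $S$. Put $\gamma=\beta-\epsilon$ and $\zeta=\beta+\epsilon>|\gamma|$. Solving (E) gives the branch

$$F_S(x)=\tfrac12(x+w^*)+\tfrac12M(J_Sx-w^*),\qquad M=(\gamma I-H)(\zeta I+H)^{-1}.$$

Its Euclidean Lipschitz constant is at most $(1+\|M\|)/2$, which is less than 1 uniformly on Ξ. So Lemma 2 applies.

Fix γ and let ζ be complex, with $\operatorname{Re}\zeta>|\gamma|$. Diagonalizing $H$ shows that $\|M\|<1$ still holds. Hence $p_\omega$ extends holomorphically to this half-plane. From

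$$\|F_S(x)-w^*\|\le\tfrac12(1+\|M\|)\|x-w^*\|+\|M\|\|w^*\|$$

we get

$$\|p_\omega-w^*\|\le\frac{2\|M\|\|w^*\|}{1-\|M\|}.$$

The functions $\varphi_\omega=\Pi\circ p_\omega$ are therefore locally bounded, uniformly in ω. Since $M\to0$ as $\zeta\to+\infty$, there is a real $\zeta_0$ with $|\varphi_\omega(\zeta_0)|\ge|\Pi(w^*)|/2$ for all ω.

Let $I$ be the interval of real ζ for which the parameter lies in Ξ. Choose concentric discs $\Delta_1\Subset\Delta_2\Subset\Delta_3$, with closures in the half-plane, such that $\Delta_1$ contains $I$ and $\zeta_0$. By Jensen's formula, $\varphi_\omega$ has at most $N$ zeros $\zeta_j$ in $\overline\Delta_2$, counted with multiplicity, where $N\ge1$ is independent of ω.

The quotient $\varphi_\omega/\prod_j(\zeta-\zeta_j)$ is uniformly bounded on $\Delta_3$ by the maximum principle. It has no zero in $\Delta_2$, and its modulus at $\zeta_0$ is uniformly bounded below. Harnack's inequality, applied to the logarithm of its modulus, gives

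$$|\varphi_\omega(\zeta)|\ge c_1\prod_j|\zeta-\zeta_j|\quad\text{on }\Delta_1,$$

with $c_1>0$ independent of ω.

If $\zeta\in I$ and $p_\omega$ is within $\delta<1$ of a tie, then $|\varphi_\omega(\zeta)|=O(\delta)$. For small δ, this puts ζ within $O(\delta^{1/N})$ of some $\zeta_j$. So length measure on the segment $\Xi\cap\{\beta-\epsilon=\gamma\}$ satisfies (6). The closed set $E$ thus meets every such segment in a null set, and Fubini's theorem finishes the proof.

**(ii)** The letters are the points $a$ of the finite set. Replace $x$ and $z$ by $\tilde x=x+b/\beta$ and $\tilde z=z+b/\beta$. In these variables the branch $u=a$ is that of the loss $f$, so $p_\omega$ does not depend on $b$.

The cell of $a$ is where $a$ is a nearest point to $\tilde x-b/\beta$. A tie places $\tilde x-b/\beta$ on one of finitely many fixed hyperplanes. The set in (6) therefore lies in finitely many slabs of width $O(\delta)$, and Lebesgue measure on Ξ satisfies (6).

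**(iii)** Let $e_a(x)=\min_u\big(P_a(u)+\frac\beta2\|u-x\|^2\big)$, which is locally Lipschitz. The cell of $a$ is where $e_a(x)+c_a$ is minimal, and its branch is that of $P_a$. The points $p_\omega$ are bounded and do not depend on the constants. If $p_\omega$ is within δ of a tie, then some difference $c_a-c_{a'}$, with $a\ne a'$, is within $O(\delta)$ of the value of $e_{a'}-e_a$ at $p_\omega$. These sets are again slabs, so (6) holds. ∎

### 5.7 Proof of Theorem 3

Write $e=u-v$. The last two terms in the bracket of Lemma 3 equal $\sum_i\psi_i$, where

$$\psi_i=\tfrac\beta{2B}e_i^2+\beta z_ie_i\ge-\tfrac{B\beta}2z_i^2.$$

Recall that $\beta\tau^2=2\lambda$ and $B\ge2$.

**(i)** Here $|z_i|\le\tau$. If $u_i\ne0$, then $z_i=0$ and $|u_i|\ge\tau$. There are three cases.

- If $v_i=0$, then $\psi_i\ge(\lambda/B)\mathbf 1_{\{u_i\ne0\}}$.
- If $v_i\ne0$ and $u_i=0$, then $\psi_i\ge-B\lambda$.
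- If $v_i\ne0$ and $u_i\ne0$, then $\psi_i\ge0\ge\lambda/B-B\lambda$.

Lemma 3 gives

$$\operatorname{Av}\big[f(u^t)/A+(\lambda/B)\|u^t\|_0\big]\le f(v)+B\lambda\|v\|_0.$$

Substitute $\lambda=\lambda_0/B$ and minimize over $v$. At $\beta=\mu\kappa^{1/3}$ we have $A\le3\kappa^{2/3}$ and $B^2\le9\kappa^{2/3}$.

**(ii)** Now $|z_i|\le2\tau$. If $u_i\ne0$, then $z_i=\tau\operatorname{sgn}u_i$ and $|u_i|\ge\tau$. In the same three cases, $\psi_i$ is at least $2\lambda\mathbf 1_{\{u_i\ne0\}}$, at least $-4B\lambda$, and at least $-B\lambda\ge2\lambda-4B\lambda$. Therefore

$$\operatorname{Av}\big[f(u^t)/A+2\lambda\|u^t\|_0\big]\le f(v)+4B\lambda\|v\|_0.$$

Substitute $\lambda=\lambda_0/(4B)$ and minimize over $v$.

**(iii)** Let $S$ be the set of $s$ largest coordinates of $x$ in magnitude selected in step 1. Let $J=\operatorname{supp}v$ and $j=|J\setminus S|$. Every entry of $z$ on $J\setminus S$ is no larger in magnitude than any entry of $e$ on $S\setminus J$. Hence

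$$\|z_{J\setminus S}\|^2\le\frac j{s-|J|+j}\|e_{S\setminus J}\|^2\le\frac{|J|}s\|e_{S\setminus J}\|^2\le B^{-2}\|e_{S\setminus J}\|^2.$$

Only $J\setminus S$ contributes to $\langle z,e\rangle$, so

$$\langle z,e\rangle\ge-\frac1B\|e_{S\setminus J}\|\,\|e_{J\setminus S}\|\ge-\frac{\|e\|^2}{2B}.$$

Thus $\sum_i\psi_i\ge0$, and Lemma 3 gives the claim.

**(iv)** For either step, a fixed point is a triple with $w=u$ and $\beta z=-\nabla f(u)$ in which $u$ is a thresholding of $u+z$.

Let $\beta<L$, and take $f(w)=\frac L2(w-w^*)^2$ on $\mathbb R$. A fixed point with $u=0$ requires $L|w^*|\le\beta\tau+\rho$. One with $u\ne0$ requires $L|w^*|\ge L\tau+\rho$. If $L|w^*|$ lies strictly between these values, there is none.

Let $\beta\ge L$. Put $n=\lfloor\kappa/21\rfloor$ and $c=9\mu/4$. On $\mathbb R^{n+1}$, with coordinates $0,\dots,n$, take $f(w)=\frac c2(w-w^*)^TH_0(w-w^*)$, where

$$H_0=\begin{pmatrix}1&2\cdot\mathbf 1^T\\2\cdot\mathbf 1&8nI\end{pmatrix},\qquad w^*=\Big(8n\tau+\frac\rho{2c},0,\dots,0\Big).$$

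The matrix $H_0$ has $n-1$ eigenvalues equal to $8n$. The other two have sum $8n+1$ and product $4n$. All of them lie in $[4/9,9n]$, so $f\in\mathcal F(\mu,L)$.

At $u=(0,2\tau,\dots,2\tau)$ we have $\partial_jf=-\rho$ for $j\ge1$, and

$$|\partial_0f|=9n\mu\tau+\rho/2<\beta\tau+\rho.$$

Hence $u$ gives a fixed point. It has $\Phi(u)\ge n\lambda_0$, whereas $\Phi(w^*)=\lambda_0$. ∎

### 5.8 Proof of Theorem 4

Set $z^{-1}=0$. Then $w^t-u^t+z^t=2z^t-z^{t-1}$ for all $t\ge0$, and $\|z^t\|_\infty\le\tau$. So $w^t$ is a sequence of the kind in Lemma 4, with

$$\delta=3\beta\tau\sqrt d=3\sqrt{2\beta\lambda d}.$$

When βλ is small, the tail of the trajectory is therefore an ADMM trajectory for $\tilde f$. The function $\tilde f$ does not depend on λ, and $\eta<1/(\beta+3/2)$ for $\beta<1/2$. Theorem 1 gives (i).

For (ii), Lemma 4 gives $w^t=w^*+O(\beta)$ for large $t$. Fix a coordinate $i$. While $u_i^t=0$, we have $x_i^{t+1}=x_i^t+w_i^{t+1}$. For small β these increments have a fixed sign and are bounded away from zero. So $u_i^t\ne0$ at arbitrarily late times.

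At such a time $z_i^t=0$. Up to and including the next such time,

$$x_i^{t+j}=w_i^{t+1}+\dots+w_i^{t+j}=j\big(w_i^*+O(\beta)\big).$$

Since $(N_i-1)|w_i^*|<\tau<N_i|w_i^*|$, the threshold is first crossed at $j=N_i$ when β is small. The value of $u_i$ is then $N_iw_i^*+O(\beta)$.

The supports are thus eventually periodic, with minimal period $\operatorname{lcm}(N_1,\dots,N_d)$. By Lemma 1 for $\tilde f$, the composition of the branches over one period is a contraction. So the trajectory converges to a cycle of that period. Coordinate $i$ contributes $1/N_i$ to the mean number of nonzeros. Its mean squared error is

$$\Big(\frac{(N_i-1)^2}{N_i}+\frac{N_i-1}{N_i}\Big)(w_i^*)^2+O(\beta)=(N_i-1)(w_i^*)^2+O(\beta).$$

For RVSM, the perturbation $\beta(w^t-u^t)$ has norm at most $\beta\tau\sqrt d$. Lemma 4 again gives $w^t=w^*+O(\beta)$ for large $t$. Thresholding $w^t$ then keeps exactly the coordinates with $|w_i^*|>\tau$, which are those with $N_i=1$. ∎

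## 6 Examples

Both examples use step (E) with $f(w)=\frac h2(w-w^*)^2$ on $\mathbb R$. With $r=\beta/(h+\beta)$, the iteration is

$$x^+=(1-r)(x+w^*)-(1-2r)u.\tag{10}$$

**Example 1: the exceptional set cannot be omitted.** This is the classical construction for circle maps with a gap [15, 16]. Take the ℓ₀ penalty with $h=2$ and $\beta=w^*=1$. The branches for $u=0$ and $u=x$ are

$$F_0(x)=\tfrac23(x+1),\qquad F_1(x)=\tfrac13(x+2).$$

They map $[1,2]$ onto $[4/3,2]$ and $[1,4/3]$, respectively.

Fix an irrational $\vartheta\in(0,1)$. Send a nondecreasing function $\phi:[0,1)\to[1,2]$ to the function equal to $F_1(\phi(s+1-\vartheta))$ for $s<\vartheta$, and to $F_0(\phi(s-\vartheta))$ for $s\ge\vartheta$. This operation preserves the class and contracts the supremum norm, so it has a fixed point φ.

With $\tau=\phi(1-\vartheta)$, the sequence $x^t=\phi(t\vartheta\bmod1)$ is an ADMM trajectory. Its thresholded values lie in $\{0\}\cup[1,2]$ and are nonzero with irrational frequency ϑ. Hence it converges to no cycle.

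**Example 2: the transformed-ℓ₁ penalty can be chaotic.** Let

$$P(u)=\lambda\frac{(a+1)|u|}{a+|u|},$$

with $(h,\beta,\lambda,a)$ near $(9,1,1/6,1)$. At this point $P''\ge P''(0+)=-2/3$ away from zero. So the thresholding map is continuous and vanishes on $[-\tau_0,\tau_0]$, where $\tau_0=P'(0+)/\beta$. Its right derivative at $\tau_0$ is 3. By (10), the iteration has slopes $0.9$ and $-1.5$ on the two sides of $\tau_0$.

Write the iteration as $y^+=G(y)$, with $y=x-\tau_0$. There is $\delta_0>0$ such that, for all nearby parameters, the slope of $G$ lies in $[0.85,0.95]$ on $(-\delta_0,0)$ and in $[-1.6,-1.4]$ on $(0,\delta_0)$. These slopes do not depend on $w^*$. Choose $w^*$ so that $\delta:=G(0)\in(0,\delta_0)$. This defines a nonempty open set of parameters $(h,\beta,\lambda,a,w^*)$.

The interval $I=[-0.6\delta,\delta]$ is invariant, and its nonpositive part is mapped into its positive part. Suppose two orbits in $I$ lie on the same closed side of zero at each of two consecutive times. Over these two steps their distance grows by a factor of at least $0.85\cdot1.4=1.19$.

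An orbit that converges to a cycle eventually shares its sides, so it must land exactly on that cycle. The same expansion shows that each periodic pattern of sides belongs to at most one point. Since $G$ is at most two-to-one on $I$, only countably many orbits in $I$ converge to a cycle. Theorem 1 therefore fails for this penalty on an open set of parameters.

## 7 Conclusion

On smooth strongly convex losses, the three penalties studied in [1] lead to different behavior under ADMM. With ℓ₁ there is one contracting branch, and the method converges. With ℓ₀ it converges to a cycle for all but a zero-dimensional set of penalty weights. With transformed-ℓ₁ it can be chaotic. The ℓ₀ iterates satisfy global approximation bounds in time average, and on the no-overlap network with small β the cycle shows exactly how the multiplier restores pruned weights.

Our results give no general bound on the period or on the time needed to reach a cycle. They apply to a deep network only through layerwise losses, or when the iterates stay in a region where the loss agrees with a smooth strongly convex function. Losses with flat directions and stochastic gradients remain open.
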